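# Where not to add an edge: the question is W[1]-hard in the number of index nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two stubborn agents compete for influence in a strongly connected Friedkin-Johnsen (FJ) network of $n$ agents. For networks in which one *index node* meets every loop, Shrinate and Tripathy gave weight-independent sufficient conditions for an edge modification to raise, lower or preserve an agent's influence centrality. We ask what a complete test costs when there are $k$ index nodes. We prove that deciding whether a modification lowers an agent's influence for some weights is W[1]-hard in $k$. This remains true if the modification is promised either to help for all weights or to cost the agent almost all influence for some weights. Under the Exponential Time Hypothesis, no test runs in time $f(k)n^{o(\sqrt k)}$, and none runs in time $f(\omega)n^{o(\omega)}$, where $\omega$ is the directed pathwidth. The second bound is tight. We obtain these results by proving the same lower bounds for the directed two disjoint paths problem.

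## I. INTRODUCTION

A platform that recommends a new contact usually knows who follows whom, but not how much weight each user gives to each contact. Advice that depends only on the topology of the network is therefore valuable. A natural setting for such advice is the FJ model [1], in which the share of a stubborn agent in the average final opinion is its *influence centrality* [2].

Shrinate and Tripathy [3] study two stubborn agents and a modification that moves weight from an existing edge to a new one. They give sufficient conditions under which the sign of its effect is independent of the weights; see also [4]. The analysis in [3] reduces a signal flow graph to its index nodes, in the sense of Mason [5], and assumes that one index node suffices. This suggests a way to treat general networks: reduce the graph to its $k$ index nodes and go through all the ways in which these can be connected. The number of cases might grow quickly with $k$, but each case would be cheap. We ask whether any method with such a running time can recognise all the modifications that are sure to help.

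*Relevant literature:* Le Roux and Pérez [6] showed that comparing two absorption probabilities of a Markov chain over all transition weights is coNP-complete. They reduce from the directed two disjoint paths problem, which Fortune, Hopcroft and Wyllie [7] proved NP-complete. These reductions do not keep the index small. Indeed, the algorithm of Johnson, Robertson, Seymour and Thomas [8] is polynomial for every fixed index, with a degree that grows with the index.

Disjoint paths problems are W[1]-hard on acyclic graphs when the parameter is the *number of paths* [9], [10]. Here that number is two. Hamiltonicity is W[2]-hard in the directed pathwidth [11], and Jacob, Włodarczyk and Zehavi [12] proved it W[1]-hard in the directed feedback vertex number, which is the index. They point out that joining many paths end to end is not a valid reduction, because the pieces can be traversed in the wrong order. Their remedy uses the requirement that every node be visited. Two disjoint paths are free to skip nodes, so that remedy is not available. To our knowledge, W[1]-hardness for two paths was not previously known for the index, the directed pathwidth or the directed treewidth.

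The contributions of this paper are the following:

- We prove that the directed two disjoint paths problem is W[1]-hard in the index $k$. Under the Exponential Time Hypothesis (ETH), we exclude the running times $f(k)n^{o(\sqrt k)}$ and $f(\omega)n^{o(\omega)}$. Under ETH, the exponent in [8] is thus optimal up to a constant factor already for two paths.
- We prove the same bounds for distinguishing an edge modification that always helps a stubborn agent from one that can take its influence from almost $1$ to almost $0$.

Sec. II collects the preliminaries and Sec. III states the problem. Sec. IV relates influence to disjoint paths. Sec. V gives the construction and the main theorems, and Sec. VI works through an instance. Sec. VII concludes. The longer proofs are in the appendices.

## II. PRELIMINARIES

### A. Graph Preliminaries

A network is a directed graph $\mathcal G=(\mathcal V,\mathcal E)$ with $n$ nodes. An edge $(i,j)$ means that $j$ listens to $i$. Paths and loops are directed and do not repeat nodes, and a path may be a single node. Two paths are *disjoint* if they have no node in common.

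The *index* $k$ is the least number of nodes that together meet every loop other than the self-loops. The networks of [3] have $k\le1$.

Given an ordering $v_1,\dots,v_n$ of the nodes, let $X_i$ be the set of nodes among $v_1,\dots,v_i$ that have an in-neighbour among $v_{i+1},\dots,v_n$. The *width* $\omega$ is the minimum of $\max_i|X_i|$ over all orderings. It equals the directed pathwidth [13] and is at least the directed treewidth. Listing the index nodes first and the other nodes in topological order shows that $\omega\le k$.

### B. FJ model

Let $\mathcal G$ be strongly connected, and let $W=[w_{ij}]$ be row-stochastic with $w_{ij}>0$ exactly when $(j,i)\in\mathcal E$. Two distinct agents $s$ and $t$ have stubbornness $\beta_s,\beta_t\in(0,1)$, and $\beta_i=0$ for all others. With $\beta=\operatorname{diag}(\beta_i)$, the opinions follow

$$\mathbf x(m+1)=(I-\beta)W\mathbf x(m)+\beta\mathbf x(0).$$

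The matrix $(I-\beta)W$ has spectral radius less than $1$. The opinions converge to $P\mathbf x(0)$, where $P=(I-(I-\beta)W)^{-1}\beta$ is row-stochastic [1]. Let $h$ be the column of $P$ that belongs to $s$, and let $e_i$ be the $i$th unit vector. Then $h$ and the influence centrality $c_s$ satisfy

$$h=(I-\beta)Wh+\beta_se_s,\qquad c_s=\frac1n\sum_i h_i. \tag{1}$$

The column that belongs to $t$ is $\mathbf 1-h$, so $c_t=1-c_s$.

### C. Parameterised complexity and tilings

Throughout, $f$ denotes an arbitrary computable function. A problem that is W[1]-hard in a parameter $k$ has no algorithm with running time $f(k)n^{O(1)}$ unless FPT $=$ W[1]. ETH asserts that 3-SAT cannot be solved in time subexponential in the number of variables. See [14] for background.

A *tiling instance* consists of positive integers $\kappa,N$ and sets $S_1,\dots,S_K\subseteq\{1,\dots,N\}^2$, where $K=\kappa^2$. A *solution* is a choice of $(\xi_g,\eta_g)\in S_g$ for every $g$ such that

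$$\xi_g\le\xi_{g+1}\quad(1\le g<K),\qquad \eta_g\le\eta_{g+\kappa}\quad(1\le g\le K-\kappa). \tag{2}$$

**Lemma 1** ([15], [14, Ch. 14]). *Deciding whether a tiling instance has a solution is W[1]-hard in $\kappa$. Under ETH, it cannot be done in time $f(\kappa)N^{o(\kappa)}$.*

The cited result concerns *Grid Tiling with $\le$*, which omits the first inequality in (2) when $\kappa$ divides $g$. To pass to our form, add $(\lceil g/\kappa\rceil-1)N$ to all first coordinates in $S_g$. The omitted inequalities then hold automatically, and $N$ becomes $\kappa N$.

## III. PROBLEM STATEMENT

### A. Edge modifications with unknown weights

**Definition 1** ([3]). Let $a,b,d$ be distinct nodes with $(d,b)\in\mathcal E$ and $(a,b)\notin\mathcal E$. The *edge modification* $(a,b,d)$ of size $\theta\in(0,w_{bd})$ replaces $W$ by

$$\tilde W=W+\theta e_b(e_a-e_d)^T.$$

A tilde marks quantities after the modification. A *weighting* is an admissible choice of $W,\beta_s,\beta_t$ and $\theta$.

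**Definition 2.** A modification is *beneficial*, *harmful* or *redundant* if $\tilde c_s-c_s$ is, respectively, positive, negative or zero for every weighting. It is *ambiguous* if both signs occur.

### B. Primary objectives

We are given $\mathcal G$, the agents $s,t$ and the triple $(a,b,d)$, but no weights. We want to know how the cost of finding the type of the modification depends on the index. In particular, *can the beneficial modifications be recognised in time $f(k)n^{O(1)}$?*

## IV. INFLUENCE AND DISJOINT PATHS

A *favourable pair* consists of disjoint paths $s\to a$ and $t\to d$. An *adverse pair* consists of disjoint paths $s\to d$ and $t\to a$. The next lemma adapts to the FJ model the link between absorption probabilities and disjoint paths used in [6]. We claim no novelty for it.

**Lemma 2.** *A modification is redundant if neither kind of pair exists. It is beneficial if only a favourable pair exists, harmful if only an adverse pair exists, and ambiguous if both exist.*

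*Proof.* Subtracting the equations (1) for $W$ and $\tilde W$ gives

$$\tilde h-h=\theta(1-\beta_b)(h_a-h_d)\,\bigl(I-(I-\beta)\tilde W\bigr)^{-1}e_b.$$

By its Neumann series, the inverse is entrywise at least $I$. Hence $\tilde c_s-c_s$ has the sign of $h_a-h_d$.

Let $\phi_v$ be the probability that the Markov chain with transition matrix $W$, started at $v$, reaches $s$ before $t$. Since $h_v=(Wh)_v$ for $v\ne s,t$, we have $h=h_t\mathbf 1+(h_s-h_t)\phi$. Suppose that $h_s\le h_t$. Then $h_s$ is the least entry of $h$ and $h_t$ the greatest, and (1) gives $h_s\ge1$ and $h_t\le0$, a contradiction. Thus $h_s>h_t$, and $\tilde c_s-c_s$ has the sign of $\phi_a-\phi_d$.

Consider the spanning forests made of two trees directed away from the roots $s$ and $t$. Give each forest the product of its edge weights, and let $Z$ be the total. The forest formula for hitting probabilities [16] states that $Z\phi_v$ is the total weight of the forests with $v$ in the tree of $s$. Therefore

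$$\phi_a-\phi_d=(Z_+-Z_-)/Z,$$

where $Z_+$ and $Z_-$ are the total weights of the forests that contain a favourable and an adverse pair, respectively. By strong connectivity, every pair extends to a forest by attaching one node at a time. So $Z_+>0$ exactly when a favourable pair exists, and likewise for $Z_-$. This proves the first three cases.

Finally, put weight at least $1-\delta$ on every edge of a given pair. As $\delta\to0$, the difference $\phi_a-\phi_d$ tends to $1$ for a favourable pair and to $-1$ for an adverse pair. This proves the last case. ∎

**Remark 1.** A modification is redundant exactly when there are no two disjoint paths from $\{s,t\}$ to $\{a,d\}$. Two augmenting-path searches decide this in linear time, whatever the index. The other types depend on which source is joined to which target. For $p$ prescribed pairs of terminals and directed treewidth $w$, the existence of disjoint paths can be decided in time $n^{O(p+w)}$ [8]. Hence the type of any modification can be found in time $n^{O(\omega+1)}$, and so in time $n^{O(k+1)}$.

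## V. IMPACT OF THE INDEX ON THE COST OF A TEST

From a tiling instance we build a directed graph $\Gamma$ in which adverse pairs encode solutions. Put

$$R=2\kappa+1,\qquad H=N+4.$$

The graph consists of four nodes $s,t,a,d$ and the following parts.

*The queue.* Its nodes are $[z,r]$, with *height* $-\kappa H\le z<(K+2)H$ and *rail* $1\le r\le R$. Its edges are

$$[z,r]\to[z-1,r],\qquad [z,r]\to[z-1,r+1],$$

whenever both ends exist. *Band* $g$ is the set of queue nodes with $gH\le z<(g+1)H$.

*The grids.* For $1\le g\le K$ there are two grids $A_g$ and $B_g$. Each has nodes $(i,j)$, with row $i$ and column $j$ in $\{0,\dots,N+1\}$. Its edges go from $(i,j)$ to $(i+1,j)$ and to $(i,j+1)$.

*Exits and entries.* For $1\le g\le K$ and $0\le j\le N+1$ there are edges

$$[(g-\kappa)H+j+2,\,R]\to A_g(0,j),\qquad B_g(N+1,j)\to[gH+j,\,1].$$

Thus $A_g$ is fed by band $g-\kappa$, and $B_g$ feeds band $g$.

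*Links.* These edges carry labels:

- label $2g-1$, for $1\le g\le K$: the edges $A_g(\xi,\eta)\to B_g(\xi,\eta)$ with $(\xi,\eta)\in S_g$;
- label $2g$, for $1\le g<K$: the edges $A_g(i+2,N+1)\to B_{g+1}(i,0)$ with $0\le i\le N-1$.

*Terminal edges.* These are

$$s\to B_1(0,0),\qquad A_K(N+1,N+1)\to d,$$

$$t\to[(K+1)H+1,\,1],\qquad[-\kappa H+3,\,R]\to a.$$

The graph can be built in time polynomial in $\kappa$ and $N$.

**Lemma 3.** *$\Gamma$ has an adverse pair if and only if the tiling instance has a solution.*

Lemma 3 is proved in Appendix A.

**Lemma 4.** *$\Gamma$ has index at most $(\kappa+1)(2\kappa+1)$ and width at most $4\kappa+2$.*

*Proof.* The queue is acyclic, and so is the rest of $\Gamma$. No loop contains $s,t,a$ or $d$. Every loop therefore leaves the queue in some band $g-\kappa$ with $1\le g\le K$, and returns in band $g$ or $g+1$.

Along the loop, the height decreases only on queue edges, and only by one at a time. So the loop visits all the heights $g'H$ with $g-\kappa<g'\le g$. One of these values $g'$ lies in $\{0,\kappa,2\kappa,\dots,K\}$. The $(\kappa+1)R$ nodes at the corresponding heights thus meet every loop.

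For the width, list $s$ and $t$ first. Then, for $g=-\kappa,\dots,K+1$, list $A_g$ and $B_g$ row by row if they exist, followed by band $g$ in order of decreasing height. List $a$ and $d$ last. The only backward edges go from a band $g+1$ to the $R$ highest nodes of band $g$. Any cut of the list is crossed by such edges for at most two values of $g$. The width is therefore at most $2R$. ∎

**Theorem 1.** *Given a directed graph and four nodes $s,t,a,d$, deciding whether there are disjoint paths $s\to d$ and $t\to a$ is W[1]-hard in the index $k$. Under ETH, it cannot be decided in time $f(k)n^{o(\sqrt k)}$, nor in time $f(\omega)n^{o(\omega)}$.*

**Theorem 2.** *Fix $\varepsilon\in(0,1/2)$. Consider strongly connected networks with two stubborn agents, together with an edge modification that is promised to satisfy one of the following:*

1. *$\tilde c_s>c_s$ for every weighting;*
2. *$c_s>1-\varepsilon$ and $\tilde c_s<\varepsilon$ for some weighting.*

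*Deciding whether the second case holds is W[1]-hard in the index $k$. Under ETH, it cannot be decided in time $f(k)n^{o(\sqrt k)}$, nor in time $f(\omega)n^{o(\omega)}$. The parameters may be measured before or after the modification.*

Both theorems are proved in Appendix B. Theorem 2 answers the question of Sec. III: unless FPT $=$ W[1], every sufficient condition for benefit that can be checked in time $f(k)n^{O(1)}$ misses some beneficial modifications. Together with Remark 1, it also shows that under ETH the optimal exponent in terms of the width is $\Theta(\omega)$.

**Remark 2.** As in the reduction of [7], the two paths visit a chain of gadgets in opposite orders. The difficulty is to let distant gadgets communicate without letting the paths skip those in between. Each path on its own can use the queue as a shortcut. However, disjoint paths leave the queue in the order in which they enter it. If some label is skipped, this order joins $s$ to $a$ instead of $d$. So all the labels are used, and the queue is then full. A path can enter a full queue only after another has left, and this enforces $\eta_g\le\eta_{g+\kappa}$.

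## VI. AN ILLUSTRATIVE EXAMPLE

Let $\kappa=N=2$, so that $K=4$, $R=5$ and $H=6$. Take

$$S_1=\{(1,2),(2,1)\},\quad S_2=\{(1,1)\},\quad S_3=\{(1,1),(2,2)\},\quad S_4=\{(2,1)\}.$$

Since $\xi_2=1$, we must choose $(1,2)$ in $S_1$. The inequality $\eta_1\le\eta_3$ then forces $(2,2)$ in $S_3$, and these choices form a solution. The corresponding adverse pair crosses the queue along nine paths $T_0,\dots,T_8$.

| | $T_0$ | $T_1$ | $T_2$ | $T_3$ | $T_4$ | $T_5$ | $T_6$ | $T_7$ | $T_8$ |
|---|---|---|---|---|---|---|---|---|---|
| comes from | $B_1$ | $B_1$ | $B_2$ | $B_2$ | $B_3$ | $B_3$ | $B_4$ | $B_4$ | $t$ |
| first height | 8 | 9 | 13 | 14 | 20 | 21 | 25 | 26 | 31 |
| last height | −9 | −4 | −3 | 2 | 3 | 9 | 10 | 14 | 15 |
| goes to | $a$ | $A_1$ | $A_1$ | $A_2$ | $A_2$ | $A_3$ | $A_3$ | $A_4$ | $A_4$ |

The path from $s$ uses $T_1,T_3,T_5,T_7$, and the path from $t$ uses $T_8,T_6,T_4,T_2,T_0$. At height $10$ the five rails are occupied by $T_2,\dots,T_6$. So $T_1$ can start at height $9$ only because $T_6$ ends at height $10$.

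Now delete the single edge $A_3(2,2)\to B_3(2,2)$. The tiling instance has no solution, so no adverse pair remains. In the network of Appendix B, this deletion turns a modification that could cost $s$ almost all of its influence into one that helps $s$ for every weighting.

## VII. CONCLUSIONS

Redundant edge modifications can be recognised in linear time, and every modification can be classified in polynomial time when the index is fixed. We have shown that, unless FPT $=$ W[1], there is no classification in time $f(k)n^{O(1)}$. The obstruction is already present in the directed two disjoint paths problem.

Under ETH, the optimal exponent is linear in the width. For the index our bounds do not meet: exponents $o(\sqrt k)$ are excluded, while the algorithm of Remark 1 has exponent $O(k)$. We leave this gap open.

## APPENDIX A

### A. Disjoint paths in the queue and in the grids

A *crossing* is a path in the queue from rail $1$ to rail $R$.

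**Lemma 5.** *Of two disjoint crossings, the one that starts lower also ends lower.*

*Proof.* Let $F$ run from height $z$ to height $y$, and $F'$ from $z'>z$ to $y'$. Suppose that $y'\le y$. Then both crossings visit every height from $z$ down to $y$. At each such height, subtract the rail of $F$ from the rail of $F'$. This integer is at least $0$ at height $z$ and at most $0$ at height $y$, and it changes by at most $1$ at each step. It is therefore $0$ at some height, which contradicts disjointness. ∎

**Lemma 6.** *Let $F$ and $F'$ be disjoint paths in a grid.*

1. *If $F$ runs from $(0,j)$ to $(i,N+1)$, $F'$ runs from $(0,j')$ to $(\xi,\eta)$, and $j<j'$, then $i>\xi$ and $j'\le\eta$.*
2. *If $F$ runs from $(i,0)$ to $(N+1,j)$, $F'$ runs from $(\xi,\eta)$ to $(N+1,j')$, and $j>j'$, then $i<\xi$ and $j'\ge\eta$.*

*Proof.* In part 1, columns never decrease along a path, so $j'\le\eta$. Each path meets each row it visits in an interval. In row $0$, the interval of $F$ lies to the left of that of $F'$. This order passes to the next row whenever both paths continue there, because they step down in the same order and are disjoint. If $i\le\xi$, both paths visit row $i$. But $F$ contains the last node of that row, a contradiction.

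Part 2 follows from part 1 by reversing all edges and applying the map $(i,j)\mapsto(N+1-i,N+1-j)$. ∎

### B. Proof of Lemma 3: a solution gives an adverse pair

Let $(\xi_g,\eta_g)$ be a solution. Put $\xi_0=1$, and put $\eta_g=1$ for $g\le0$ and for $g=K+1$. Then $\xi_{g-1}\le\xi_g$ and $\eta_{g-\kappa}\le\eta_g$ for all $1\le g\le K$. Define a strictly increasing sequence $z_{-R},\dots,z_{2K}$ by

$$z_{2g-2}=gH+\eta_g,\qquad z_{2g-1}=gH+\eta_g+1.$$

For $0\le\ell\le2K$, let

$$T_\ell=\{[z,r]:\ 1\le r\le R,\ \ z_{\ell-r}<z\le z_{\ell-r+1}\}.$$

This is a crossing from $[z_\ell,1]$ to $[z_{\ell-R}+1,R]$. The crossings are pairwise disjoint, since a node $[z,r]$ determines $\ell-r$ and hence $\ell$. As $R=2\kappa+1$, they are attached as follows, for $1\le g\le K$:

- $T_{2g-2}$ is entered from $B_g(N+1,\eta_g)$, and $T_{2g-1}$ from $B_g(N+1,\eta_g+1)$.
- $T_{2g-1}$ leads to $A_g(0,\eta_{g-\kappa}-1)$, and $T_{2g}$ to $A_g(0,\eta_{g-\kappa})$.
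- $T_{2K}$ is entered from $t$, and $T_0$ leads to $a$.

The path from $s$ does the following for $g=1,\dots,K$. It enters $B_g$ in row $\xi_{g-1}-1$, follows this row to column $\eta_g+1$, and goes down to the last row. It then takes $T_{2g-1}$ to $A_g$, goes down column $\eta_{g-\kappa}-1$ to row $\xi_g+1$, and follows this row to the last column. If $g<K$, a link takes it to row $\xi_g-1$ of $B_{g+1}$. If $g=K$, it goes down the last column and on to $d$.

The path from $t$ does the following for $g=K,\dots,1$. It takes $T_{2g}$ to $A_g$, follows row $0$ from column $\eta_{g-\kappa}$ to column $\eta_g$, and goes down to $(\xi_g,\eta_g)$. It takes the link to $B_g$ and goes down column $\eta_g$, which leads to $T_{2g-2}$. At the end it takes $T_0$ to $a$.

In $A_g$, the second path stays in rows at most $\xi_g$ and columns at least $\eta_{g-\kappa}$. The first path avoids this rectangle. In $B_g$, the second path stays in column $\eta_g$ and rows at least $\xi_g$. The first path meets this column only in row $\xi_{g-1}-1<\xi_g$. The two paths are therefore disjoint.

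### C. Proof of Lemma 3: an adverse pair gives a solution

Close an adverse pair into a single loop $C$ by adding a link $a\to s$ with label $0$ and a link $d\to t$ with label $2K$. The loop alternates between crossings and maximal paths outside the queue, which we call *trips*. Every trip contains exactly one link, and we give the trip the label of that link.

For a trip $\tau$, let $\operatorname{out}(\tau)$ be the height at which $C$ leaves the queue just before $\tau$. Let $\operatorname{in}(\tau)$ be the height at which $C$ returns just after $\tau$. Each of these two functions takes distinct values on distinct trips. By construction, if $\tau$ has label $\ell$, then

$$\operatorname{out}(\tau)\text{ lies in band }\lceil\ell/2\rceil-\kappa,\qquad \operatorname{in}(\tau)\text{ lies in band }\lfloor\ell/2\rfloor+1. \tag{3}$$

By Lemma 5, the trip with the $i$th smallest value of $\operatorname{in}$ is followed on $C$ by the trip with the $i$th smallest value of $\operatorname{out}$. A set of trips that is an initial segment of both orders is thus closed under passing to the next trip. Since $C$ is a single loop, we obtain:

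$(\ast)$ *No non-empty proper subset of the trips is an initial segment of both orders.*

**Step 1: every label occurs.** The labels $0$ and $2K$ occur. Suppose that a label $\ell$ between them does not. Each label below $\ell$ differs by at least two from each label above $\ell$. By (3), the trips with labels below $\ell$ then form an initial segment of both orders. This contradicts $(\ast)$.

**Step 2: every label occurs once, and the queue is full.** Fix $0\le g\le K-\kappa$. The number of crossings that pass from band $g+1$ into band $g$ is the number that start above band $g$ minus the number that end above it. By (3), it equals

$$\#\{\text{trips with label}\ge2g\}-\#\{\text{trips with label}\ge2g+2\kappa+1\}.$$

This is the number of trips with a label in $\{2g,\dots,2g+2\kappa\}$, which is at least $R$ by Step 1. It is also at most $R$, because there are only $R$ nodes at each height.

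So exactly $R$ crossings enter band $g$ from above, and each of these labels occurs once. As $g$ varies, these sets of labels cover $\{0,\dots,2K\}$. Write $\tau_\ell$ for the trip with label $\ell$.

**Step 3: neighbouring trips are inverted.** Fix $1\le g\le K$. By (3), the set $\{\tau_0,\dots,\tau_{2g-1}\}$ is an initial segment for $\operatorname{in}$. By $(\ast)$, it is not one for $\operatorname{out}$. In view of (3), this is possible only if

$$\operatorname{out}(\tau_{2g})<\operatorname{out}(\tau_{2g-1}). \tag{4}$$

Likewise, $\{\tau_0,\dots,\tau_{2g-2}\}$ is an initial segment for $\operatorname{out}$, and so

$$\operatorname{in}(\tau_{2g-1})<\operatorname{in}(\tau_{2g-2}). \tag{5}$$

**Step 4: the first coordinates.** Let $(\xi_g,\eta_g)\in S_g$ be the pair whose link is used by $\tau_{2g-1}$. By (4), Lemma 6(1) applies to the parts of $\tau_{2g}$ and $\tau_{2g-1}$ in $A_g$. Thus $\tau_{2g}$ leaves $A_g$ in a row at least $\xi_g+1$, and

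$$\operatorname{out}(\tau_{2g})<\operatorname{out}(\tau_{2g-1})\le(g-\kappa)H+\eta_g+2. \tag{6}$$

By (5), Lemma 6(2) applies to the parts of $\tau_{2g-2}$ and $\tau_{2g-1}$ in $B_g$. Thus $\tau_{2g-2}$ enters $B_g$ in a row at most $\xi_g-1$, and

$$\operatorname{in}(\tau_{2g-2})\ge gH+\eta_g+1. \tag{7}$$

For $g<K$, the link of $\tau_{2g}$ reduces the row number by two. Hence $(\xi_g+1)-2\le\xi_{g+1}-1$, that is, $\xi_g\le\xi_{g+1}$.

**Step 5: the second coordinates.** Fix $1\le g\le K-\kappa$. By Step 2, $R$ crossings enter band $g$ from above. A further crossing starts inside this band, at height $z=\operatorname{in}(\tau_{2g-2})$. There are only $R$ nodes at height $z$, so one of the former crossings ends in band $g$ at a height greater than $z$. By (3), the trip that follows it is $\tau_{2(g+\kappa)-1}$ or $\tau_{2(g+\kappa)}$. Applying (7) to $g$ and (6) to $g+\kappa$ gives

$$gH+\eta_g+1\le z<gH+\eta_{g+\kappa}+2.$$

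Hence $\eta_g\le\eta_{g+\kappa}$, and the chosen pairs satisfy (2). ∎

## APPENDIX B

**Proof of Theorem 1.** The graph $\Gamma$ has size polynomial in $\kappa$ and $N$. By Lemma 3, it has the required paths exactly when the tiling instance has a solution. By Lemma 4, $k=O(\kappa^2)$ and $\omega=O(\kappa)$. So W[1]-hardness follows from Lemma 1. An algorithm with running time $f(k)n^{o(\sqrt k)}$ or $f(\omega)n^{o(\omega)}$ would decide tiling instances in time $f'(\kappa)N^{o(\kappa)}$ for a computable $f'$. By Lemma 1, this contradicts ETH. ∎

**Proof of Theorem 2.** We turn $\Gamma$ into a network $\mathcal G$ in four steps.

1. Add the edges $(s,a)$ and $(t,d)$, and delete the nodes that cannot be reached from $\{s,t\}$.
2. Add a node $b$ and the edge $(d,b)$. Let $n_0$ be the number of nodes so far.
3. Add $\lceil n_0/\varepsilon\rceil$ *followers*, each with $b$ as its only in-neighbour.
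4. Add an edge to $s$ from every other node, and an edge to $t$ from every other node.

The network is strongly connected, and $(a,b,d)$ is an edge modification. The followers make up a fraction greater than $1-\varepsilon$ of the nodes.

Add $s$ and $t$ to the set of nodes found in Lemma 4. The resulting set meets every loop of $\mathcal G$. Next, append $b$ and then the followers to the ordering in Lemma 4. All new backward edges end in $s$ or $t$. Both statements remain true after the edge $(a,b)$ is added. So, before and after the modification,

$$k\le(\kappa+1)(2\kappa+1)+2,\qquad\omega\le4\kappa+4.$$

An adverse pair cannot use an edge into $s$ or $t$, nor the edges $(s,a)$ and $(t,d)$. It cannot visit $b$ or a follower either, since every path from these nodes to $a$ or $d$ passes through $s$ or $t$. The deleted nodes lie on no adverse pair of $\Gamma$. Thus $\mathcal G$ and $\Gamma$ have the same adverse pairs. The edges $(s,a)$ and $(t,d)$ always form a favourable pair.

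If the tiling instance has no solution, Lemmas 2 and 3 show that the modification is beneficial. This is case 1.

If it has a solution, take an adverse pair and put weight at least $1-\delta$ on each of its edges. Set $\beta_s=\beta_t=\theta=1-\delta$, which is admissible because $w_{bd}=1$. By (1), $h_s\ge1-\delta$. Along the path $s\to d\to b$, each entry of $h$ is at least $1-\delta$ times the previous one, so

$$h_b\ge(1-\delta)^n.$$

The same argument, applied to $\mathbf 1-\tilde h$ along the path $t\to a\to b$ in the modified network, gives

$$1-\tilde h_b\ge(1-\delta)^n.$$

Every follower has the same entry as $b$, both in $h$ and in $\tilde h$. For small $\delta$ we therefore have $c_s>1-\varepsilon$ and $\tilde c_s<\varepsilon$. This is case 2.

For fixed $\varepsilon$ the construction takes polynomial time, so the lower bounds follow as in Theorem 1. ∎
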